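\documentclass[12pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\DeclareMathOperator{\var}{var}

\begin{document}
\title{The Bound 189/125 at Every Order}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The bound $189/125$ on kurtosis minus squared skewness says that a monic quadratic has mean square at least $64/125$ under a unimodal distribution with variance 1. We find the sharp bound for monic polynomials of every degree, and for the determinant of the moment matrix of every order. The constants are explicit, and equality always characterizes a boundary inflated uniform distribution. The reason is that every unimodal distribution with finite mean is a mixture of boundary inflated uniforms with that same mean. Among log-concave distributions the uniform is extremal at every order. The results give optimal dimension-free lower bounds for the variance of a polynomial in independent variables, and tests of unimodality aimed at three or more clusters.
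\end{abstract}

\section{Introduction}

Inequalities between skewness and kurtosis make it possible to rule out a shape of distribution from a few moments. Let $X$ have mean $\mu$ and variance $\sigma^2>0$, and write $\nu_j=E(X-\mu)^j/\sigma^j$. The skewness is $\tau=\nu_3$, the kurtosis is $\kappa=\nu_4$, and we put $\Delta=\kappa-\tau^2$. Pearson \cite{Pearson} noted that $\Delta\ge1$. If $X$ is unimodal, meaning that its distribution function is convex up to some point and concave after it, then
\begin{equation}\label{KMV}
\Delta\ge 189/125
\end{equation}
by Klaassen, Mokveld and van Es \cite{KMV}. Equality requires half of the mass to be uniform on an interval and the other half to sit at an endpoint. Klaassen and van Es \cite{KE} base a test of unimodality on (\ref{KMV}), and calibrate it at this boundary inflated uniform distribution.

The parameter $\Delta-1$ belongs to two natural sequences. For $EX^{2k}<\infty$ define
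\[
\Gamma_k=\sigma^{-2k}\min_P E P(X)^2,\qquad H_k=\det(\nu_{i+j})_{0\le i,j\le k},
\]
where $P$ runs over the monic polynomials of degree $k$. Both are location and scale invariant, and $\Gamma_k=H_k/H_{k-1}$ if $H_{k-1}>0$. We have $\Gamma_0=\Gamma_1=1$ and
\[
\Gamma_2=H_2=\Delta-1 .
\]
Each of $\Gamma_k$ and $H_k$ vanishes exactly when $X$ takes at most $k$ values; see Lindsay \cite{Lindsay} for their statistical role. So (\ref{KMV}) tells how far a unimodal distribution must stay from the two-point distributions. How far must it stay from the $k$-point distributions, and is the boundary inflated uniform an accident of degree two?

Our main result, Theorem \ref{main}, gives the minima of $\Gamma_k$ and $H_k$ over the unimodal distributions for every $k\ge2$. The minimizer is always boundary inflated uniform, and only the mass of the atom changes. For $H_k$ this mass is $(k+4)/(3k+6)$ and the minimum is rational. For instance, the inequality that follows (\ref{KMV}) is
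\[
(\kappa-\tau^2-1)(\nu_6-\kappa^2-\tau^2)-(\nu_5-\tau\kappa-\tau)^2\ \ge\ \frac{15625}{114688}.
\]
The minimum $c_k$ of $\Gamma_k$ is asymptotic to $(\pi/3)(9/16)^k$. Johnson and Rogers \cite{JR} studied the moment problem for unimodal distributions, but we know of no earlier sharp bound on $\Gamma_k$ or $H_k$ for $k\ge3$.

For log-concave distributions, Theorem \ref{lc} shows that the minimum of $\Gamma_k$ is its value at the uniform distribution,
\begin{equation}\label{u}
u_k=\frac{12^k}{(2k+1)\binom{2k}{k}^2}=\prod_{j=1}^k\frac{3j^2}{4j^2-1}\sim\frac\pi2\Big(\frac34\Big)^k .
\end{equation}
Glazer and Mikulincer \cite[Lemma 4]{GM} proved $\Gamma_k\ge81^{-1}324^{-k}$ for this class. They deduced that a polynomial of degree $k$ in i.i.d.\ standardized log-concave variables has variance at least $2^{-15k}$ times the sum of squares of its coefficients of degree $k$. Theorem \ref{multi} replaces $2^{-15k}$ by the optimal constant $u_k$. It also shows that unimodality suffices, the optimal constant then being $c_k$.

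Section \ref{smix} contains the mixture representation behind the unimodal bounds. The boundary inflated uniform family is treated in Section \ref{sbiu}, and the inequalities follow in Section \ref{sbounds}. Tests and examples are discussed in Section \ref{stest}. Two computational proofs are postponed to Section \ref{sproofs}.

\section{Mixtures with a common mean}\label{smix}

Let $U$ be uniform on $(0,1)$ and let $B$ be an independent Bernoulli variable with success probability $p\in[0,1]$. We call the distribution of $a+sBU$, with $a,s\in\mathbb R$, boundary inflated uniform (BIU). Uniform distributions and point masses are included.

Khintchine's theorem writes a unimodal variable as $m+UZ$, with $m$ a mode and $Z$ independent of $U$; see \cite[Lemma A.1]{Ion}. This is a mixture of uniforms with a common endpoint. Their means differ, so their variances do not average to the variance of the mixture. We need components with a common mean, and we allow their modes to differ.

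\begin{theorem}\label{mix}
Every unimodal distribution $F$ with finite mean $\mu$ can be written as $F=\int G\,d\rho(G)$, where $\rho$ is a probability measure on the BIU distributions with mean $\mu$.
\end{theorem}

The proof removes layers with mean zero from a step density. Mao, Wang and Wang \cite{MWW} use an induction of this kind, for step densities on a lattice, in their study of sums of dependent uniform variables. Step 1 below may be viewed as a continuous form of their argument.

\medskip\noindent{\bf Proof}\\
Take $\mu=0$. For $-b\le t<0$ the measure
\[
\beta_{t,b}(dx)={\bf 1}_{[t,b]}(x)\,dx+\frac{b^2-t^2}{2|t|}\,\delta_t(dx)
\]
is a multiple of a BIU distribution with mean zero.

\emph{Step 1.} Let $f\ge0$ be a step function with finitely many steps and bounded support, first nondecreasing and then nonincreasing, with $\int xf\,dx=0$. We show that $f\,dx$ is a positive integral combination of the measures $\beta_{t,b}$ and their reflections. We use induction on the number of steps of positive height, the case $f=0$ being trivial.

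Let $[a,b]$ be the support of $f$. Then $a<0<b$, and after a reflection $|a|\le b$. Let $\gamma$ be the value of $f$ on its first step $(a,a_1)$. The least value of $f$ on $(a,b)$ is $\gamma\wedge f(b-)$. If $|a|=b$, we subtract this constant on $[a,b]$, which removes a step and preserves the hypotheses.

If $|a|<b$, define for $a\le t\le a_1\wedge0$
\[
\lambda(t)=\gamma\,\frac{a^2-t^2}{b^2-t^2},\qquad f_t=(f-\lambda(t)){\bf 1}_{[t,b]} .
\]
Since $\int_t^b xf\,dx=\gamma(a^2-t^2)/2$, we have $\int xf_t\,dx=0$. Moreover $\lambda(a)=0$, $\lambda(t)<\gamma$ and
\begin{equation}\label{ode}
\lambda'(t)\,\frac{b^2-t^2}{2|t|}=\gamma-\lambda(t),\qquad t<0 .
\end{equation}
Let $T$ be the first $t$ with $t=a_1$ or $\lambda(t)=f(b-)$. Such a $T\le0$ exists, for otherwise $f_0$ would be positive on $(0,b)$ and have first moment zero. The function $f_T$ satisfies the hypotheses and has fewer steps than $f$.

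By (\ref{ode}), the positive measure $\int_a^T\beta_{t,b}\,\lambda'(t)\,dt$ has density $\lambda(x)+(\gamma-\lambda(x))=\gamma$ on $(a,T)$ and density $\lambda(T)$ on $(T,b)$. So it equals $(f-f_T)\,dx$, which completes the induction.

\emph{Step 2.} Let $X=m+UZ$ have distribution $F$. Choose functions $Z_n$ of $Z$ with finitely many values, all nonzero, such that $E|Z_n-Z|\to0$. Then $X_n=UZ_n-E(UZ_n)$ has a density as in Step 1, and $E|X_n-X|\to0$. Let $\rho_n$ be the mixing measure that Step 1 gives for $X_n$.

The distributions on $[-\infty,\infty]$ form a compact metrizable space under weak convergence. On this space $\rho_n$ converges along a subsequence to some $\rho$. Integration of continuous functions shows that $F=\int G\,d\rho(G)$. Hence $\rho$-almost every $G$ is carried by $\mathbb R$, has a finite mean, and is the weak limit of a sequence $a_j+s_jB_jU$. Such a $G$ is BIU. Indeed, if $s_j$ is bounded, then so is $a_j$, and all three parameters converge along a subsequence. If $|s_j|\to\infty$ along a subsequence, tightness forces $p_j\to0$ there, and $G$ is a point mass.

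It remains to identify the means. Put $\psi_R(x)=(-R)\vee(x\wedge R)$. If $G$ has mean zero, then $|\int\psi_R\,dG|\le\int(|x|-R)_+\,dG$. Integrating with respect to $\rho_n$ and passing to the limit, we get
\[
\int\Big|\int\psi_R\,dG\Big|\,d\rho(G)\le E(|X|-R)_+ .
\]
Let $R\to\infty$. By Fatou's lemma $\rho$-almost every $G$ has mean zero.
\hfill$\Box$

\section{Boundary inflated uniform distributions}\label{sbiu}

For a nondegenerate BIU distribution, $\Gamma_k$ and $H_k$ depend only on the mass $q=1-p\in[0,1)$ of the atom. Write $N_k=1+k(k+2)q$.

\begin{theorem}\label{biu}
For these distributions
\begin{equation}\label{formulas}
H_k(q)=u_1\cdots u_k\,\frac{p^kN_k}{[p(1+3q)]^{k(k+1)/2}},\qquad
\Gamma_k(q)=u_k\,\frac{pN_k}{N_{k-1}[p(1+3q)]^k}.
\end{equation}
Let $k\ge2$. The unique minimizer of $H_k(q)$ is $q=(k+4)/(3k+6)$, and the minimum is
\[
D_k=u_1\cdots u_k\,\frac{(k+1)(k+3)}3
\left(\frac{3k+6}{2k+2}\right)^{k(k-1)/2}\left(\frac{k+2}{2k+6}\right)^{k(k+1)/2}.
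\]
The unique minimizer of $\Gamma_k(q)$ is the positive root $q_k$ of
\[
Q_k(q)=3(2k-1)(k+1)(k+2)\,q^2-(2k^3+7k^2-5k-16)\,q-2(2k+5).
\]
With $c_k=\Gamma_k(q_k)$ and $c_1=1$, the sequence $(16/9)^kc_k$, $k\ge1$, decreases to $\pi/3$.
\end{theorem}

For $k=2$ both minimizers are $1/2$ and $c_2=D_2=64/125$, in agreement with (\ref{KMV}). As $k\to\infty$ both tend to $1/3$. This limit corresponds to the unimodal distribution of largest variance on a given interval; cf.\ Jacobson \cite{Jacobson}. Table \ref{tab} lists the first values.

\begin{table}[ht]
\centering
\caption{Extremal atoms and sharp constants (decimals are rounded).}\label{tab}
\medskip
\begin{tabular}{|c|c|c|c|c|c|}
\hline
$k$ & $q_k$ & $c_k$ & $(k+4)/(3k+6)$ & $D_k$ & $u_k$\\
\hline
2 & 0.500 & 0.512 & 1/2 & 0.512 & 0.800\\
3 & 0.450 & 0.265 & 7/15 & 0.136 & 0.617\\
4 & 0.422 & 0.140 & 4/9 & 0.0193 & 0.470\\
5 & 0.404 & 0.0755 & 3/7 & 0.00147 & 0.356\\
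\hline
\end{tabular}
\end{table}

\section{Sharp bounds}\label{sbounds}

In this section all variables have positive variance and a finite moment of order $2k$.

\subsection{The bounds for unimodal distributions}

\begin{theorem}\label{main}
For $k\ge2$ every unimodal distribution satisfies
\[
\Gamma_k\ge c_k,\qquad H_k\ge D_k .
\]
Equality holds if and only if the distribution is BIU, with an atom of mass $q_k$ for the first inequality and of mass $(k+4)/(3k+6)$ for the second. Each of the two parameters takes every value above its bound.
\end{theorem}

\noindent{\bf Proof}\\
Let $F$ have mean 0 and variance 1, take $\rho$ from Theorem \ref{mix}, and let $\sigma_G^2$ be the variance of $G$. The means agree, so $\int\sigma_G^2\,d\rho=1$. For monic $P$ of degree $k$, Theorem \ref{biu} and Jensen's inequality give
\begin{equation}\label{chain}
\int P^2\,dF=\iint P^2\,dG\,d\rho\ \ge\ c_k\int\sigma_G^{2k}\,d\rho\ \ge\ c_k .
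\end{equation}

The moment matrix $M(G)=(\int x^{i+j}dG)_{0\le i,j\le k}$ is linear in $G$. For BIU distributions with mean zero, $\det M(G)\ge D_k\sigma_G^{k(k+1)}$. By Minkowski's determinant inequality, $\det^{1/(k+1)}$ is concave on positive semidefinite matrices of order $k+1$. Therefore
\begin{equation}\label{chain2}
H_k^{1/(k+1)}\ge\int(\det M(G))^{1/(k+1)}d\rho\ \ge\ D_k^{1/(k+1)}\int\sigma_G^k\,d\rho\ \ge\ D_k^{1/(k+1)} .
\end{equation}

Suppose that equality holds throughout (\ref{chain}), or throughout (\ref{chain2}) with $k\ge3$. This covers all cases, because $H_2=\Gamma_2$. Strict convexity forces $\sigma_G=1$ for $\rho$-almost every $G$. By Theorem \ref{biu} the atom of $G$ then has the stated mass. Only two standardized BIU distributions have an atom of that mass, and their atoms lie at the distinct points $\pm\sqrt{3p/(1+3q)}$. A unimodal $F$ has at most one atom, so it equals one of the two.

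Finally, the functions in (\ref{formulas}) are continuous and tend to infinity as $q\uparrow1$.
\hfill$\Box$

\subsection{The bounds for symmetric unimodal and log-concave distributions}

Log-concave distributions will be reduced to truncated exponentials, for which we need the following estimate.

\begin{lemma}\label{exp}
If $X$ has density proportional to $e^{\theta x}$ on a bounded interval, then $\Gamma_k\ge u_k$ for all $k$.
\end{lemma}

\begin{theorem}\label{lc}
If $X$ is symmetric and unimodal, or has a log-concave density, then
\[
\Gamma_k\ge u_k,\qquad H_k\ge u_1\cdots u_k ,\qquad k\ge1.
\]
The uniform distribution gives equality. In particular $\kappa-\tau^2\ge9/5$ for all log-concave distributions, symmetric or not.
\end{theorem}

\noindent{\bf Proof}\\
Since $H_k=\Gamma_1\cdots\Gamma_k$, it suffices to treat $\Gamma_k$. The uniform case is (\ref{formulas}) with $q=0$. A symmetric unimodal distribution is a mixture of possibly degenerate uniforms with a common centre, so (\ref{chain}) holds with $u_k$ in place of $c_k$.

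For the log-concave case we use the localization theorem of Fradelizi and Gu\'edon \cite{FG}, which reads as follows in dimension one. Let $g$ be continuous on a compact interval $K$, and let $\Psi$ be a convex, weakly continuous function of a distribution on $K$. Consider the log-concave distributions $G$ on $K$, point masses included, with $\int g\,dG\ge0$. The maximum of $\Psi$ over this class is attained at a point mass $\delta_x$ with $g(x)\ge0$, or at a $G$ with density proportional to $e^{\theta x}$ on a subinterval and with $\int g\,dG=0$.

Fix a monic $P$ of degree $k$. Take $K=[-R,R]$, $g(x)=x$ and
\[
\Psi(G)=u_k\Big(\int x^2dG\Big)^k-\int P^2dG-u_kR^{2k-1}\int x\,dG .
\]
Clearly $\Psi(\delta_x)\le0$ for $0\le x\le R$. At the truncated exponentials with mean zero, $\Psi\le0$ by Lemma \ref{exp}. Hence $\Psi\le0$ on the whole class. After a translation this gives $EP(X)^2\ge u_k(\var X)^k$ for every bounded log-concave $X$ and every monic $P$ of degree $k$. For unbounded $X$, condition on $|X|\le R$ and let $R\to\infty$.
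\hfill$\Box$

\subsection{The bounds for polynomials in independent variables}

\begin{theorem}\label{multi}
Let $X_1,\dots,X_m$ be independent and unimodal with variance 1, and let $f(x)=\sum_{|\alpha|\le k}f_\alpha x^\alpha$ be a real polynomial on $\mathbb R^m$, $k\ge1$. Then
\[
\var f(X_1,\dots,X_m)\ \ge\ c_k\sum_{|\alpha|=k}f_\alpha^2 .
\]
If the $X_i$ are log-concave, $c_k$ may be replaced by $u_k$. Both constants are optimal for every $m$ and $k$.
\end{theorem}

\noindent{\bf Proof}\\
The first step is that of \cite[Section 4.1]{GM}. Let $P_{i,j}$ be the monic orthogonal polynomial of degree $j$ for $X_i$. The products $\prod_iP_{i,\alpha_i}(X_i)$ are orthogonal. When $f$ is expanded in them, the product with index $\alpha$, $|\alpha|=k$, has coefficient $f_\alpha$. Hence
\[
\var f(X_1,\dots,X_m)\ge\sum_{|\alpha|=k}f_\alpha^2\prod_{i:\,\alpha_i>0}\Gamma_{\alpha_i}(X_i).
\]

By Theorem \ref{biu}, $(16/9)^jc_j\ge(16/9)^kc_k>1$ for $1\le j\le k$. Thus $\prod_{\alpha_i>0} c_{\alpha_i}\ge c_k$ whenever $|\alpha|=k$. The factors $3j^2/(4j^2-1)$ in (\ref{u}) decrease in $j$, so also $\prod_{\alpha_i>0} u_{\alpha_i}\ge u_k$. Now apply Theorems \ref{main} and \ref{lc}. Equality holds for $f=P_{1,k}(x_1)$ when $X_1$ has the extremal distribution.
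\hfill$\Box$

\section{Multimodality}\label{stest}

Let $T_{k,n}$ be the value of $\Gamma_k$ at the empirical distribution of $n$ independent copies of $X$.

\begin{theorem}\label{clt}
Let $k\ge2$ and $EX^{4k}<\infty$, and let the support of $X$ have more than $k$ points. Let $P_k$ be the monic orthogonal polynomial of degree $k$ for $Y=(X-\mu)/\sigma$. Then
\[
\sqrt n\,(T_{k,n}-\Gamma_k)\stackrel{\mathcal D}{\longrightarrow}\mathcal N\big(0,\ \var[P_k(Y)^2-k\Gamma_kY^2]\big).
\]
\end{theorem}

\noindent{\bf Proof}\\
By invariance we may take $X=Y$, with distribution $F$. The quantity $h_k(G)=\min_P\int P^2dG$ is a ratio of moment determinants, so it is a smooth function of the first $2k$ moments near those of $F$. Since $P_k$ is a stationary point of the minimization, the differential of $h_k$ at $F$ is $\int P_k^2\,d(G-F)$. Apply the central limit theorem and the delta method to $\Gamma_k=h_k/h_1^k$.
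\hfill$\Box$

\medskip
Let $\varsigma_k^2>0$ be this limit variance at the BIU distribution with atom $q_k$, and let $\Phi$ be the standard normal distribution function. Reject unimodality when
\[
T_{k,n}\le c_k-\varsigma_k\,\Phi^{-1}(1-\alpha)/\sqrt n .
\]
Consider a fixed distribution satisfying the conditions of Theorem \ref{clt}. By Theorem \ref{main}, the rejection probability tends to $\alpha$ if it is the extremal BIU distribution, and to 0 if it is any other unimodal distribution. It tends to 1 if $\Gamma_k<c_k$. These limits are pointwise, and we claim no uniformity over the null hypothesis. For $k=2$ we recover the limit theorem and the test of \cite{KE}.

Higher orders detect alternatives that $\Delta$ misses. Take an equal mixture of three normal distributions with variance 1 and means $-d,0,d$, and put $s=2d^2/(3+2d^2)$. The fourth and sixth standardized cumulants are $-3s^2/2$ and $39s^3/4$, so
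\[
\Delta=3-\tfrac32s^2,\qquad \Gamma_3=\nu_6-\nu_4^2=6-\tfrac{27}2s^2+\tfrac{39}4s^3-\tfrac94s^4 .
\]
Both decrease in $d$. The inequality $\Delta<189/125$ requires $d>19.3$, whereas $\Gamma_3<c_3$ holds for all $d\ge6.2$.

With four equally weighted components at spacing $d$, we have $\Delta>41/25>189/125$ for every $d$. On the other hand $\Gamma_4\to0$ as $d\to\infty$, as one sees from the quartic that vanishes at the four means.

\section{Proofs}\label{sproofs}

\subsection{Proof of Theorem \ref{biu}}

Orthogonal polynomials for a uniform weight with an endpoint mass are classical; see \cite{Koornwinder}. We only need a determinant.

The orthonormal Legendre polynomial $\ell_j$ on $[0,1]$ has $\ell_j(0)^2=2j+1$, and its squared leading coefficient is $(2j+1)\binom{2j}{j}^2=12^j/u_j$. Under the distribution of $BU$, the Gram matrix of $\ell_0,\dots,\ell_k$ is $pI+qvv^T$ with $v_j=\ell_j(0)$. As $|v|^2=(k+1)^2$, its determinant is $p^k(p+q(k+1)^2)=p^kN_k$. Hence
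\[
\det\big(E(BU)^{i+j}\big)_{0\le i,j\le k}=p^kN_k\prod_{j=1}^k12^{-j}u_j .
\]
We divide by $(\var BU)^{k(k+1)/2}$, where $\var BU=p(1+3q)/12$, and use $\Gamma_k=H_k/H_{k-1}$. This gives (\ref{formulas}).

Logarithmic differentiation yields
\[
\frac{d}{dq}\log H_k=\frac{k(k+2)}{N_k}+\frac{k(k-1)}{2p}-\frac{3k(k+1)}{2(1+3q)}
=\frac{k(k^2-1)\,q\,[3(k+2)q-(k+4)]}{N_k\,p(1+3q)} .
\]
This identifies the minimizer of $H_k$. At that point $p=(2k+2)/(3k+6)$, $1+3q=(2k+6)/(k+2)$ and $N_k=(k+1)(k+3)/3$, which gives $D_k$.

Subtracting the same formula for $k-1$, we find
\[
\frac{d}{dq}\log\Gamma_k=\frac{k(k-1)\,q\,Q_k(q)}{N_kN_{k-1}\,p(1+3q)} .
\]
Since $Q_k(0)<0$, the quadratic $Q_k$ has exactly one positive root. With $\bar q=(2k+5)/(6k+6)$ we have
\[
Q_k(1/3)=-\tfrac23(k^2+3k+8)<0,\qquad Q_k(\bar q)=\bar q\,(k-2)(k+\tfrac12)\ge0 .
\]
So $q_k\in(1/3,\bar q]$, and it is the unique minimizer of $\Gamma_k$.

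It remains to study $\gamma_k=(16/9)^kc_k$. We have $\gamma_2/\gamma_1=1024/1125<1$. For $k\ge2$ fix $q=q_k$ and put
\[
m=k+1,\qquad r=p/q,\qquad y=(3q-1)/2 .
\]
The bounds on $q_k$ give $r<2$ and $0<y\le3/(4m)$. Also $p(1+3q)=\frac43(1-y^2)$ and $N_j=q((j+1)^2+r)$. Since $c_{k+1}\le\Gamma_{k+1}(q_k)$,
\[
\frac{\gamma_{k+1}}{\gamma_k}\le\frac{N_{k+1}N_{k-1}/N_k^2}{(1-1/(4m^2))(1-y^2)} .
\]
The denominator is at least $1-13/(16m^2)$. The numerator is
\[
1-\frac{2m^2-2r-1}{(m^2+r)^2}\le1-\frac{2m^2-5}{(m^2+2)^2}<1-\frac{13}{16m^2},
\]
because $19m^4-132m^2-52>0$ for $m\ge3$. Thus $\gamma_k$ decreases. Finally, by Wallis' product and $ky^2\to0$,
\[
\gamma_k=\Big(\prod_{j=1}^k\frac{4j^2}{4j^2-1}\Big)\frac{N_k}{N_{k-1}}\,\frac{p}{(1-y^2)^k}\longrightarrow\frac\pi2\cdot\frac23=\frac\pi3 .
\]
\hfill$\Box$

\subsection{Proof of Lemma \ref{exp}}

We may assume that $k\ge2$, that the interval is $[-1,1]$ and that $\theta>0$. Let $P_j$ be the monic orthogonal polynomials for the weight $w=e^{\theta x}$ on $[-1,1]$. Put
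\[
h_j(\theta)=\int P_j^2w\,dx,\qquad b_j=\frac1{h_j}\int xP_j^2w\,dx,\qquad s_j=b_0+\dots+b_{j-1}.
\]
Since $\partial P_j/\partial\theta$ has degree below $j$, we have $h_j'/h_j=b_j$. The three-term recurrence gives $P_j=x^j-s_jx^{j-1}+\cdots$, and hence
\[
x^2P_j'=jP_{j+1}+(jb_j+s_j)P_j+\text{terms of degree below }j .
\]
The derivative of $(1-x^2)P_j^2w$ integrates to zero, so
\[
(j+1)b_j+s_j=\frac{\theta}{2h_j}\int(1-x^2)P_j^2w\,dx\ \in\ [0,\theta/2].
\]
Identities of this type are standard for exponentially tilted Jacobi weights; cf.\ \cite{BCE}.

The left side equals $(j+1)s_{j+1}-js_j$, and summation over $j<k$ gives $s_k\le\theta/2$. The case $j=k$ now yields $b_k\ge-s_k/(k+1)\ge-\theta/6$. Integrating in $\theta$, we get $h_k(\theta)\ge h_k(0)e^{-\theta^2/12}$, where $h_k(0)=2u_k3^{-k}$. Thus every monic $P$ of degree $k$ satisfies
\begin{equation}\label{tilt}
EP(X)^2\ge u_k3^{-k}\,\frac{\theta}{\sinh\theta}\,e^{-\theta^2/12}.
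\end{equation}

The variance of $X$ is $\sigma^2=\theta^{-2}-\sinh^{-2}\theta$. We claim that $3\sigma^2\le(1+\theta^2/5)^{-1}$, which is equivalent to
\[
(15-2\theta^2)\sinh^2\theta\le15\theta^2+3\theta^4 .
\]
This holds coefficient by coefficient. Indeed, $\sinh^2\theta=\sum_{j\ge1}e_j\theta^{2j}$ with $e_1=1$, $e_2=1/3$ and $e_{j+1}/e_j=4/((2j+1)(2j+2))\le2/15$ for $j\ge2$.

Suppose first that $\theta\le5/2$. From (\ref{tilt}) and $\sinh\theta\le\theta e^{\theta^2/6}$ we obtain
\[
\Gamma_k/u_k\ge(1+\theta^2/5)^2e^{-\theta^2/4}\ge1 .
\]
The last step uses $e^{t/8}\le1+t/5$ on $[0,25/4]$, which follows from convexity and $e^{25/32}<9/4$.

Now let $\theta>5/2$. The interval $[1-5/\theta,1]$ has probability at least $1-e^{-5}$. Conditionally on this interval, $X$ has the distribution with parameter $5/2$, translated and scaled by $5/(2\theta)$. We apply (\ref{tilt}) to the conditional distribution and use $\sigma\le1/\theta$. This gives
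\[
\frac{\Gamma_k}{u_k}\ge(1-e^{-5})\Big(\frac{25}{12}\Big)^k\frac{5/2}{\sinh(5/2)}\,e^{-25/48}
>0.99\times4.34\times0.41\times0.59>1 .
\]
\hfill$\Box$

\end{document}
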